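# Sharp Memory Thresholds for Learning Random Classes from Random Data and Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate at which negative counterexamples can replace memory when a random class of languages is learnt. The class has $2^m$ languages of $n$-bit words, where $m=\Theta(n)$. Each word belongs to each language independently with probability $p\le 1/2$, where $p$ is constant or tends to $0$ with $\log(1/p)=o(n)$. The learner has $S$ bits of memory and receives $2^{o(n)}$ random positive data and $Q$ least negative counterexamples. With ent denoting binary entropy, the threshold is
$$\frac Sn\log\frac1p+Q\,\frac{\mathrm{ent}(p)}{1-p}=m .$$
For almost every class, every learner fails if the left side is at most $(1-\varepsilon)m$, and some learner with $2m$ additional bits succeeds if it is at least $(1+\varepsilon)m$. The lower bound comes from a structure theorem: below the threshold, whatever a learner knows can be accounted for by about $S/n$ stored examples and the answers to its queries. The same theorem gives the exact memory threshold $(1+o(1))mn/(1-\mathrm{ent}(\eta))$ for learning a random class of density $1/2$ from $2^{o(n)}$ random labelled examples with constant noise rate $\eta$. We also derive worst-case bounds for query learning, and a bound for shifted power residues that is optimal up to a constant factor.

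**Keywords:** Inductive Inference; Memory Limitations; Negative Counterexamples; Example Memory; Sharp Thresholds.

## 1 Introduction

A learner in the limit [Gol67] usually reads more data than it can keep. It may respond by storing a summary of the data, or by relying on a teacher to correct the mistakes that forgetting causes. This paper measures, with the exact leading constant, what each remedy achieves on a typical class.

### 1.1 Counterexamples as a Substitute for Memory

In the model of Jain and Kinber [JK08], a learner reads positive data and is shown a negative counterexample whenever its conjecture is not contained in the target. Jain, Kinber and Stephan [JKS17] proved that finite automata can learn every automatic family in this model, using memory of the size of a single word. Without counterexamples this fails even for simple families [JLS12].

They attribute the gain to the ability of counterexamples to make up for lost memory. Their learners search by enumeration and may use very many counterexamples, so the result leaves open how much memory one counterexample is worth.

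An automatic family has $2^{O(n)}$ restrictions to the words of length $n$ [JKS17, Proposition 11(c)]. We study the question at this scale, without requiring the class or the learner to be automatic.

### 1.2 Bits and Stored Examples

Inductive inference measures memory in two ways. One counts bits or symbols [FKS95, JLS12], and the other counts stored examples [LZ96]. The second measure has also been used for learners that ask queries [HKLM21].

Clearly $S$ bits can hold about $S/n$ examples of length $n$. They can also hold counters, checksums or statistics computed with full knowledge of the class. A sharp lower bound has to show that none of these devices improves on storing examples.

### 1.3 Memory-Bounded Learning from Random Examples

Raz [Raz16] proved that learning parities from random examples needs $n^2/25$ bits or exponentially many examples. The method was extended to many other classes [Raz17, MM18, BOY18]. Garg, Raz and Tal [GRT18] obtained an $\Omega(mn)$ bound that covers random classes of density $1/2$ with $2^m$ concepts. Noisy labels were treated in [GKLR21], and a recent preprint [OML26] gives the optimal order of magnitude as a function of the noise.

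These bounds leave a constant factor undetermined, and they concern learners that ask no queries. Angluin and Kharitonov [AK95] used signatures to make membership queries useless under cryptographic assumptions. Dodis, Quach and Wichs [DQW22] constructed unconditional authentication schemes against adversaries with bounded memory.

### 1.4 Contributions of This Paper

Put $k=\log(1/p)$ and $J=\mathrm{ent}(p)/(1-p)$. Theorem 9 shows that, on a random class of density $p$, every $n$ bits of memory are worth $k$ bits of information about the target, and every counterexample is worth $J$ bits. Learning in $2^{o(n)}$ rounds becomes possible when these contributions add up to $m$. For instance, when $p=1/2$ and $Q<m/2$, the memory threshold is $n(m-2Q)+o(n^2)$.

Below the threshold, a learner cannot even conjecture a subset of the target with $3m$ words. This holds for randomised learners with unlimited computing power.

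The source of these bounds is Theorem 8, which replaces bit memory by stored examples with no loss in the leading constant. Table 1 lists the results.

| Class | Information | Memory needed | Result |
|---|---|---|---|
| Random, density $p$ | Random text, $Q$ least counterexamples, $QJ<m$ | $\frac nk(m-QJ)+o(\frac{mn}k)$ | Theorem 9 |
| Random, density $\frac12$ | Random labelled examples, constant noise $\eta$ | $(1+o(1))\frac{mn}{1-\mathrm{ent}(\eta)}$ | Theorem 10 |
| Worst case | $Q>m$ equivalence queries | $(1+o(1))mn$ | Corollary 12 |
| Worst case | $Q$ membership and equivalence queries, $Q/m\to\infty$ | $(1+o(1))\frac{mn}{\log(Q/m)}$ | Corollary 12 |
| Shifted $d$-th powers, $n^8\le d=2^{o(n)}$ | Random text, $\lfloor d^{1/4}\rfloor$ least counterexamples | more than $\frac{n^2}{10\log d}$ | Theorem 13 |

**Table 1.** Results for $m=\Theta(n)$ and $2^{o(n)}$ examples and queries. The upper bounds allow arbitrary computation and conjectures outside the class.

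The proof first treats a completely random target, maintaining a short list of examples and erasing those that the memory no longer singles out. It then transfers this approximation, one step at a time, to a class with only $2^m$ members. Each step involves just one new example, which is why no constant factor is lost.

Several ingredients have precedents. Raz [Raz16] approximates a parity learner by one whose states carry affine subspaces. Replacing a family of sets by its core goes back to Razborov [Rab85]. We use the notion of spread from [ALWZ21] and the greedy decomposition of [KZ24], which has close relatives in [GLMWZ16, CDGS18]. The transfer uses standard Rademacher estimates.

## 2 Preliminaries

Logarithms are binary. Let $X=\{0,1\}^n$, ordered lexicographically, and let $N=2^n$. A language is a subset of $X$, identified with its characteristic function. A *class* $\mathcal C$ is a list of $M=2^m$ languages. In probabilistic statements the target is a uniformly random entry, and $\mathbb E_{\mathcal C}$ denotes the average over the entries.

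Let $\pi$ be the distribution on languages that includes each word independently with probability $p$. A *random class of density $p$* consists of $M$ independent samples from $\pi$.

Throughout, $n\to\infty$ and $m=\Theta(n)$. The density $p\le1/2$ is either constant (the *dense case*) or tends to $0$ (the *sparse case*), and $k=\log(1/p)=o(n)$. Thus $m/k\to\infty$. We have
$$J=\frac{kp}{1-p}+\log\frac1{1-p},\qquad pk\le J\le\min(4pk,2).$$
The number $\varepsilon\in(0,1)$ is fixed. A property holds for *almost every class* if a random class has it with probability $1-o(1)$. Terms $o(\cdot)$ never depend on the learner.

**Definition 1** (based on [JK08, JKS17]).

(a) A *learner with $S$ bits* has at most $2^S$ states, one of them initial. Each state $v$ carries a conjecture $H_v\subseteq X$.

(b) In a round with target $L$, the learner receives a datum $x\in L\cup\{\#\}$ and a counterexample $y\in H_v\setminus L$. If $H_v\subseteq L$, then $y=\#$. The next state is a function of $(v,x,y)$. Counterexamples are *least* if each is the minimum of $H_v\setminus L$.

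(c) The round is an *error* if $y\ne\#$ or $x\notin H_v\cup\{\#\}$.

(d) The data form a *random text* if they are independent and uniform on $L$. They form a *fat text* if every word of $L$ occurs infinitely often.

We use the same memory measure for learners that receive labelled examples or ask the queries of [Ang88]. A membership query for $x$ returns $L(x)$. An equivalence query for $H$ returns a word of $H\triangle L$, or ends the run successfully if $H=L$.

Our probabilistic lower bounds allow transitions and conjectures to depend on the round number. They also allow a free random string, since it can be fixed by averaging.

All lower bounds are proved through the following model.

**Definition 2.** A *$(T,Q,S)$-program* has layers $0,\dots,T$, each with at most $2^S$ states. Layer $0$ has one state. Each state before the last layer has one of two types.

- At a *sample state*, a uniform word $x\in X$ is drawn. The successor depends on $(x,y)$, where $y$ is $L(x)$, flipped independently with probability $\eta$.
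- A *query state* specifies a word $x$. The successor depends on $y=L(x)$.

On no path, whether or not it is consistent with a language, is a query asked after $Q$ queries have been answered by $0$.

The noise rate $\eta\in[0,1/2)$ is constant and is $0$ unless mentioned. We allow $\eta>0$ only when $p=1/2$ and $Q=0$, so that there are no queries. A program can idle by ignoring samples. We may therefore assume $T\ge n$.

Write $c(y|b)=1-\eta$ if $y=b$, and $c(y|b)=\eta$ otherwise. Put
$$\omega(y)=p\,c(y|1)+(1-p)\,c(y|0),\qquad \varphi_y(b)=c(y|b)/\omega(y).$$
Then $\mathbb E_\pi\varphi_y(L(x))=1$, and hence $0\le\varphi_y\le1/p$.

A *record* $\sigma$ is a set of entries $(x,y)\in X\times\{0,1\}$ with distinct words. An entry is a *one* or a *zero* according to $y$. Define
$$f_\sigma(L)=\prod_{(x,y)\in\sigma}\varphi_y(L(x)).$$
Thus $f_\sigma\pi$ is the distribution of a $\pi$-random language given the observations $\sigma$. If $\eta=0$, let $\pi(\sigma)$ be the probability of agreeing with $\sigma$. Then $f_\sigma$ equals $1/\pi(\sigma)$ on the languages that agree with $\sigma$, and $0$ elsewhere.

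For a function $G(v,L)$ of a state in one layer and a language, put
$$\|G\|_\pi=\sum_v\mathbb E_\pi|G(v,L)|,\qquad \|G\|_{\mathcal C}=\sum_v\mathbb E_{\mathcal C}|G(v,L)|.$$
Step $t$ of a program acts by
$$(\Phi_tG)(v',L)=\sum_vG(v,L)\Pr[v\to v'\mid L].$$
This operator increases neither norm. If $P_t(v,L)$ is the probability of reaching $v$ in layer $t$ on target $L$, then $P_t=\Phi_tP_{t-1}$. Consequently, any functions $G_0,\dots,G_T$ with $G_0=P_0$ satisfy
$$\|P_T-G_T\|_{\mathcal C}\le\sum_{t=1}^T\|\Phi_tG_{t-1}-G_t\|_{\mathcal C}.\tag{1}$$

Let $Y$ be the number of ones before the $Q$-th zero in a sequence of independent bits with mean $p$. Its mean is $Qp/(1-p)$ and its variance is $Qp/(1-p)^2$. If $pQ=O(m/k)$, Chebyshev's inequality gives
$$\Pr\Big[\,\Big|Y-\frac{Qp}{1-p}\Big|>(m/k)^{2/3}\Big]=o(1).\tag{2}$$

Almost every class has the following properties.

- **(C1)** Every entry has at least $pN/2$ words.
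- **(C2)** Any $3m$ words lie together in fewer than $2n$ entries.
- **(C3)** If $p=1/2$, any two entries differ on at least $N/4$ words.

Indeed, Chernoff and union bounds give failure probabilities at most $Me^{-pN/8}$, $N^{3m}M^{2n}2^{-6mn}=2^{-mn}$ and $M^2e^{-N/8}$, respectively.

We also use two known results.

**Lemma 3** (symmetrisation and contraction; see [SB14, Lemmas 26.2 and 26.9]). *Let $\mathcal G$ be a uniformly bounded set of real functions of a language. Let $\mathcal C=(L_1,\dots,L_M)$ be a random class, and let $s_1,\dots,s_M$ be independent uniform signs. Then*
$$\mathbb E\sup_{g\in\mathcal G}\big(\mathbb E_{\mathcal C}|g|-\mathbb E_\pi|g|\big)\le\frac2M\,\mathbb E\sup_{g\in\mathcal G}\sum_is_ig(L_i).$$

**Lemma 4** (Weil; see [LN97, Theorem 5.41]). *Let $\chi$ be a multiplicative character of $\mathbb F_q$ of order $d>1$. If a monic polynomial $g$ is not a $d$-th power and has $j\ge1$ distinct roots in its splitting field, then $|\sum_{a\in\mathbb F_q}\chi(g(a))|\le(j-1)\sqrt q$.*

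## 3 Replacing Memory by Stored Examples

The first proposition provides the rule for erasing examples.

**Proposition 5** (spread decomposition; compare [KZ24]). *Let $\mu$ be a finite measure on finitely many objects $\gamma$, each carrying a finite set $Z_\gamma$. Let $R>1$ and $\xi>0$. The objects can be partitioned into a remainder of mass at most $\xi$ and a number of cells. Each cell $\Gamma$ has a core $A$, contained in $Z_\gamma$ for all $\gamma\in\Gamma$, such that:*

(a) $\mu(\Gamma)\ge\xi R^{-|A|}$;

(b) *$\mu\{\gamma\in\Gamma:D\subseteq Z_\gamma\}\le R^{-|D|}\mu(\Gamma)$ for every set $D$ disjoint from $A$.*

**Proof.** Suppose the unassigned objects have mass $\rho>\xi$. Choose an inclusion-maximal set $A$ such that the unassigned objects with $A\subseteq Z_\gamma$ have mass at least $\rho R^{-|A|}$. Such a set exists because the empty set qualifies. Make these objects a cell. Then (a) is immediate, and (b) follows from the maximality of $A$. Repeat until the remaining mass is at most $\xi$. ∎

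Next we consider a target drawn from $\pi$.

**Proposition 6.** *Suppose $pQ=O(m/k)$, $S=O(mn/k)$ and $n\le T=2^{o(n)}$. Put $h=Qp/(1-p)+(m/k)^{2/3}$. There is a number $w\le S/n+o(m/k)$ with the following property.*

*Call a record* short *if it has at most $T$ entries and consists of at most $w$ arbitrary entries, at most $h$ further ones and at most $Q$ further zeros. For every $(T,Q,S)$-program there are weights $\nu_t(v,\sigma)\ge0$, supported on short records and of total at most $1$ for each $t$, such that*
$$F_t(v,L)=\sum_\sigma\nu_t(v,\sigma)f_\sigma(L)$$
*satisfies $F_0=P_0$ and $\sum_{t=1}^T\|\Phi_tF_{t-1}-F_t\|_\pi=o(1)$.*

**Proof.** The idea is to run the program on invented answers and to keep a record of some of them. A sample is kept only while the state makes it unusually likely, and the state has to spend almost $n$ bits on each such sample.

Put $U=1$ in the dense case and $U=(1-p)^{-Q}$ in the sparse case. Put $h'=h+Q$ in the dense case and $h'=h$ in the sparse case. Define
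$$\delta=T^{-2},\qquad R=\frac{16\,UT}{p\delta^2},\qquad w=\frac{S+2\log T+h'\log R}{n-\log(RT)}.$$
In the sparse case, $\log U=O(pQ)=O(m/k)=o(n)$. So in both cases $\log R=o(n)$ and $h'=O(m/k)$. This gives $w\le S/n+o(m/k)$.

We define a random process that involves no target language. A configuration is a triple $(v,Z,\beta)$. Here $v$ is a state, and $Z$ and $\beta$ are records on disjoint sets of words. Every entry of $Z$ is tagged as a sample or a query, and $\beta$ contains only zeros. The record of the configuration is $\sigma=Z\cup\beta$. The process starts in the initial state with empty records, and it may die.

**Update Algorithm for step $t$**

1. *Observe.*
   - At a sample state, draw $x$ uniformly. If $x$ occurs in $\sigma$, die. Otherwise draw $y$ from $\omega$ and add $(x,y)$ to $Z$, tagged as a sample.
   - At a query state whose word $x$ occurs in $\sigma$, use the recorded value $y$.
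   - At any other query state, draw $y$ from $\omega$. In the sparse case with $y=0$, add $(x,0)$ to $\beta$. Otherwise add $(x,y)$ to $Z$, tagged as a query.

   Move to the corresponding successor state.
2. *Check.* If $Z$ contains more than $h$ ones tagged as queries, die.
3. *Erase.* For each state $v$, apply Proposition 5 to the surviving configurations with state $v$. Use their probabilities as $\mu$, their sets $Z$ of tagged entries, and $\xi=\delta2^{-S}$. A configuration in the remainder dies. In a cell, replace $Z$ by the core.

**End Update Algorithm**

Let $\nu_t(v,\sigma)$ be the probability that the process is alive after step $t$, with state $v$ and record $\sigma$.

*The records are short.* We may draw all $T$ potential sample words in advance. Any $a$ given distinct words all occur among them with probability at most $(T/N)^a$.

The process follows a path of the program, so at most $Q$ zeros come from queries. Hence a core has at most $h'$ entries tagged as queries. If it has $a$ entries tagged as samples, Proposition 5(a) gives
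$$\delta2^{-S}R^{-a-h'}\le(T/N)^a .$$
Thus $a\le w$, and the record is short.

*The observation is exact.* If $x$ does not occur in $\sigma$, then
$$f_\sigma(L)\,c(y|L(x))=\omega(y)f_{\sigma\cup\{(x,y)\}}(L).$$
If a query word occurs in $\sigma$, then $\eta=0$, and every $L$ with $f_\sigma(L)\ne0$ gives the recorded answer. Therefore $\Phi_tF_{t-1}-F_t$ is a sum of terms caused by deaths and terms caused by erasing.

*The cost of deaths.* A death of probability $\rho$ with record $\sigma$ contributes nonnegative terms whose sum over the states is $\rho f_\sigma$. Their $\pi$-norm is $\rho$.

In each step, part 1 causes death with probability at most $T/N\le\delta$, and part 3 with probability at most $\delta$. Fresh answers to queries are independent bits with mean $p$, and queries cease by the $Q$-th zero. By (2), part 2 causes death with probability $o(1)$ over the whole run. Deaths therefore cost at most $2\delta T+o(1)$ in total.

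*The cost of erasing.* Fix a cell $\Gamma$ with core $A$. Choose a configuration from $\Gamma$ according to its conditional probability, and put $\zeta=Z\setminus A$. At its state, the cell contributes $\mu(\Gamma)g$, where
$$g=f_A\,u,\qquad u=\mathbb E_{\beta,\zeta}\big[f_\beta(f_\zeta-1)\big].$$
We claim that
$$\mathbb E_\pi u^2\le\delta^2.\tag{3}$$

Let $(\beta',\zeta')$ be an independent copy of $(\beta,\zeta)$. Then $\mathbb E_\pi u^2$ is the average of
$$I=\mathbb E_\pi\big[f_\beta f_{\beta'}(f_\zeta-1)(f_{\zeta'}-1)\big].$$
Let $j$ be the number of words of $\zeta$ that occur in $\beta'\cup\zeta'$. If $j=0$, then $f_\zeta-1$ has mean zero and is independent of the other factors, so $I=0$.

In general, dropping the two nonpositive cross terms gives
$$I\le\mathbb E_\pi[f_{\beta\cup\zeta}f_{\beta'\cup\zeta'}]+\mathbb E_\pi[f_\beta f_{\beta'}]\le2Up^{-j}.$$
To see the last inequality, note that both expectations factor over words. A word occurring in only one of the two records contributes $1$. A shared word of $\zeta$ contributes at most $1/p$. A shared word of $\beta$ contributes at most $1/(1-p)$, and $(1-p)^{-|\beta|}\le U$.

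Now fix $(\beta',\zeta')$. It has at most $T$ words, none of which occurs in $A$. Each word has four possible combinations of value and tag. By Proposition 5(b), $\Pr[j=i]\le\binom Ti(4/R)^i$. Since $4T/(pR)\le1$,
$$\mathbb E_\pi u^2\le2U\left(\Big(1+\frac4{pR}\Big)^T-1\right)\le\frac{16\,UT}{pR}=\delta^2 .$$
This proves (3).

The function $u$ does not depend on the values of $L$ at the words of $A$. Hence $\mathbb E_\pi|g|=\mathbb E_\pi|u|\le\delta$. The cells of one step have total mass at most $1$, so erasing costs at most $\delta T$ over the whole run. The total cost is $3/T+o(1)=o(1)$. ∎

A learner may depend on the class. The passage from $\pi$ to $\mathcal C$ must therefore hold for all linear combinations at once.

**Proposition 7.** *Let $\mathcal F$ be a finite nonempty set of functions from languages to $[0,\Lambda]$, each of $\pi$-mean at most $1$. Put $\ell=\ln(2|\mathcal F|)$, and suppose $\Lambda\ell\le M$ and $\delta>0$. With probability at least $1-4\delta^{-1}\sqrt{\Lambda\ell/M}$, a random class satisfies*
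$$\mathbb E_{\mathcal C}\Big|\sum_{f\in\mathcal F}a_ff\Big|\le\mathbb E_\pi\Big|\sum_{f\in\mathcal F}a_ff\Big|+\delta\sum_{f\in\mathcal F}|a_f|$$
*for all real coefficients $a_f$.*

**Proof.** Let $\mathcal G$ be the convex hull of $\mathcal F\cup-\mathcal F$, and put $\Delta=\sup_{g\in\mathcal G}(\mathbb E_{\mathcal C}|g|-\mathbb E_\pi|g|)$. Since $0\in\mathcal G$, we have $\Delta\ge0$. By Lemma 3 and linearity,
$$\mathbb E\Delta\le\frac2M\,\mathbb E\max_{f\in\mathcal F\cup-\mathcal F}\sum_is_if(L_i).$$
For $0<\lambda\le1/\Lambda$,
$$\mathbb E\,e^{\lambda s_if(L_i)}=\mathbb E_\pi\cosh(\lambda f)\le1+\lambda^2\mathbb E_\pi f^2\le e^{\lambda^2\Lambda}.$$
By Jensen's inequality, the expected maximum is at most $\ell/\lambda+M\lambda\Lambda$. Take $\lambda=\sqrt{\ell/(M\Lambda)}$, which is at most $1/\Lambda$. Then $\mathbb E\Delta\le4\sqrt{\Lambda\ell/M}$. Markov's inequality and scaling complete the proof. ∎

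Define the *budget* of a $(T,Q,S)$-program by
$$B=\begin{cases}kS/n+QJ&\text{if }\eta=0,\\ (1-\mathrm{ent}(\eta))\,S/n&\text{if }\eta>0.\end{cases}$$

**Theorem 8.** *Suppose $T=2^{o(n)}$ and $B\le(1-\varepsilon)m$. Put $\Lambda=2^{(1-\varepsilon/2)m}$ and $\hat f_\sigma=f_\sigma\mathbf 1[f_\sigma\le\Lambda]$. For almost every class $\mathcal C$, every $(T,Q,S)$-program has the following properties.*

(a) *There are weights $\nu(v,\sigma)\ge0$ of total at most $1$, supported on short records, such that $\hat F(v,L)=\sum_\sigma\nu(v,\sigma)\hat f_\sigma(L)$ satisfies $\|P_T-\hat F\|_{\mathcal C}=o(1)$. If $\eta=0$, then $\hat f_\sigma=f_\sigma$ for all short $\sigma$.*

(b) *Assign to each final state $v$ a set $W_v$ of at most $2^{\varepsilon m/4}$ entries of $\mathcal C$. The target belongs to the set assigned to the final state with probability $o(1)$.*

Without noise, part (a) has a simple meaning. Up to total variation $o(1)$, the distribution of the target given the learner's memory is a mixture of uniform distributions on the languages consistent with a short record.

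**Proof.** The bound on $B$ implies $pQ=O(m/k)$ and $S=O(mn/k)$, so Proposition 6 applies. Put $\delta=T^{-2}$. We first show that, for large $n$, every short record satisfies
$$\mathbb E_\pi(f_\sigma-\hat f_\sigma)\le\delta.\tag{4}$$

If $\eta=0$, then
$$f_\sigma\le p^{-(w+h)}(1-p)^{-Q}\le2^{B+o(m)}\le\Lambda,\tag{5}$$
so nothing is truncated.

If $\eta>0$, the left side of (4) is the probability that $f_\sigma>\Lambda$ under the distribution $f_\sigma\pi$. Under this distribution, $\log f_\sigma$ is a sum of at most $w+h=O(m)$ independent variables. Each takes the values $\log(2-2\eta)$ and $\log(2\eta)$ and has mean $1-\mathrm{ent}(\eta)$. The sum has mean at most $B+o(m)$. By Hoeffding's inequality, it exceeds $\log\Lambda$ with probability $2^{-\Omega(m)}\le\delta$.

Let $\mathcal F$ consist of the functions $\hat f_\sigma$ and $\hat f_\sigma\mathbf 1[L(x)=b]$, for short $\sigma$, $x\in X$ and $b\in\{0,1\}$. This set does not depend on the program. It has at most $(2N+1)^{T+1}$ elements, so $\ln(2|\mathcal F|)=2^{o(n)}$. Since $\Lambda/M=2^{-\varepsilon m/2}$, almost every class satisfies the conclusion of Proposition 7. Fix such a class.

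Given a program, take $F_t$ from Proposition 6, and obtain $\hat F_t$ by replacing each $f_\sigma$ with $\hat f_\sigma$. By (4), $\|F_t-\hat F_t\|_\pi\le\delta$.

At each state, $\Phi_t\hat F_{t-1}-\hat F_t$ is a linear combination of functions in $\mathcal F$. Summed over all states, its coefficients have absolute total at most $3$. The term $\hat F_t$ contributes at most $1$. The term $\Phi_t\hat F_{t-1}$ contributes at most $2$, because $c(y|L(x))=\sum_bc(y|b)\mathbf 1[L(x)=b]$ and $\sum_{b,y}c(y|b)=2$. Therefore
$$\|\Phi_t\hat F_{t-1}-\hat F_t\|_{\mathcal C}\le\|\Phi_t\hat F_{t-1}-\hat F_t\|_\pi+3\delta\le\|\Phi_tF_{t-1}-F_t\|_\pi+5\delta .$$
Since $\hat F_0=P_0$, summing over $t$ and using (1) proves (a) with $\hat F=\hat F_T$.

By (a), the probability in (b) is at most
$$o(1)+\sum_{v,\sigma}\nu(v,\sigma)\,\Lambda\,\frac{|W_v|}M\le o(1)+2^{-\varepsilon m/4}.$$
This proves (b). ∎

## 4 Thresholds for Random Classes

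We now return to positive data and negative counterexamples.

**Theorem 9.** *The following statements hold for almost every class of density $p$, when the learner reads a random text.*

(a) *Suppose $kS/n+QJ\le(1-\varepsilon)m$ and $T=2^{o(n)}$. Let any learner with $S$ bits receive least counterexamples. Consider the conjectures that it makes in the first $T$ rounds while it has received at most $Q$ counterexamples. With probability $1-o(1)$, none of them is a subset of the target with at least $3m$ words. In particular, none is correct.*

(b) *Suppose $kS/n+QJ\ge(1+\varepsilon)m$. There is a learner with $S+2m$ bits which, with probability $1-o(1)$, settles on the target within $2^{o(n)}$ rounds and receives at most $Q$ counterexamples.*

**Proof.** (a) Assume (C1) and (C2). A program simulates a round with conjecture $H$ as follows.

1. Query the words of $H$ in increasing order. If an answer is $0$, that word is the least counterexample, and no further query is asked in this round. If $3m$ answers are $1$, halt and keep the learner's state and the round number. If $H$ is exhausted first, there is no counterexample.
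2. Draw up to $\lceil n/p\rceil$ samples. Use the first positive one as the datum and update the learner's state. If there is none, halt.

The program also halts after $T$ rounds or upon finding counterexample number $Q+1$. Its length is $2^{o(n)}$.

Besides the learner's state, it needs only counters and the position of the counterexample in $H$. These take $o(n)$ bits. Its budget is therefore at most $(1-\varepsilon)m+o(m)$, and Theorem 8 applies with $\varepsilon/2$.

The first positive sample is uniform on the target. So the program can be coupled with the learner on a random text until it halts. By (C1), it halts for lack of a datum with probability at most $Te^{-n/2}=o(1)$.

If it halts after $3m$ positive answers, let $W_v$ consist of the entries containing the first $3m$ words of $H$. At all other final states, let $W_v$ be empty. By (C2) and Theorem 8(b), this kind of halt also has probability $o(1)$.

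A conjecture of the kind excluded in (a) forces one of these two halts. The last assertion follows from (C1).

(b) By decreasing $S$ and $Q$ if necessary, assume that $kS/n+QJ=O(m)$. The learner has two phases.

In the first phase, it conjectures the singletons of $X$ in increasing order until it has received $Q$ counterexamples. It keeps the number of words tested and the least index consistent with the answers. These determine all the answers. It gives up if more than $h$ answers are positive, where $h$ is as in Proposition 6.

In the second phase, it stores $a=\lfloor S/n\rfloor$ data. It then settles on the first entry consistent with the answers and the stored data. This takes $2^{o(n)}$ rounds and $S+m+o(n)$ bits.

Average over the random class. The target has distribution $\pi$, so the number of positive answers satisfies (2). With probability $1-o(1)$, the learner does not give up, this number is at least $Qp/(1-p)-(m/k)^{2/3}$, and the stored data are distinct and untested.

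The other entries are independent of these observations. Each agrees with them with probability at most
$$p^{\,a+Qp/(1-p)-(m/k)^{2/3}}(1-p)^Q\le2^{-(1+\varepsilon)m+o(m)}.$$
By a union bound, the average failure probability is $o(1)$. Markov's inequality gives the claim for almost every class. ∎

Thus, when $p$ is small, about $1/p$ counterexamples replace one stored example. Once $QJ\ge(1+\varepsilon)m$, memory linear in the word length suffices.

Without queries, Theorem 8 gives the leading constant in the memory needed to learn from random examples.

**Theorem 10.** *Let $p=1/2$ and $T=2^{o(n)}$, and let $\eta\in[0,1/2)$ be constant. Put $S^*=mn/(1-\mathrm{ent}(\eta))$. The following statements hold for almost every class.*

(a) *A learner with $(1-\varepsilon)S^*$ bits that reads $T$ uniform labelled examples with noise rate $\eta$ outputs a set $H$ with $|H\triangle L|<N/8$ only with probability $o(1)$.*

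(b) *Some learner with $(1+\varepsilon)S^*$ bits identifies the target from $O(m)$ such examples with probability $1-o(1)$.*

(c) *A learner with $(1-\varepsilon)mn$ bits that asks $T$ equivalence queries succeeds with probability $o(1)$ if each answer is uniform on the symmetric difference.*

**Proof.** (a) Let $W_v$ consist of the entries at distance less than $N/8$ from the output at $v$. By (C3), $|W_v|\le1$. Apply Theorem 8(b) with $Q=0$.

(b) Store $\lceil(1+\varepsilon/2)m/(1-\mathrm{ent}(\eta))\rceil$ examples. Their words are distinct with probability $1-o(1)$. The restrictions of the entries to these words form a random binary code whose rate is below $1-\mathrm{ent}(\eta)$ by a constant. By Shannon's random coding theorem [Sha48], nearest-codeword decoding of such a code under noise $\eta$ has average error $o(1)$. Markov's inequality gives the claim for almost every class.

(c) A noiseless program simulates a query $H$ by drawing up to $n$ samples and returning the first one in $H\triangle L$. If there is none, it halts and outputs $H$. This requires $o(n)$ additional bits.

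The program halts in this way at a query with $|H\triangle L|\ge N/8$ with probability at most $T(7/8)^n=o(1)$. By (a), applied with $\varepsilon/2$, it halts at a closer query with probability $o(1)$. A successful query forces such a halt. ∎

## 5 Arbitrary and Explicit Classes

Random classes turn out to be asymptotically the hardest ones. The matching learners are the halving algorithm [Ang88, Lit88] and a variant that tests a word whenever the candidates are sufficiently divided on it.

**Proposition 11.** *Let $\mathcal C$ be any class, with $m\ge2$.*

(a) *$\mathcal C$ is learnable with $m+1$ equivalence queries and $mn+1$ bits.*

(b) *Let $Q\ge4m$ and $K=\log(Q/m)$. With $mn/K+m+\log(Q+1)+1$ bits, $\mathcal C$ is learnable from fat texts and arbitrary negative counterexamples with at most $Q$ errors. The same memory suffices with at most $Q$ membership and equivalence queries.*

**Proof.** Both learners maintain the set $V$ of indices consistent with the facts they have recorded.

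(a) Conjecture the majority vote of $V$ and store each returned word. Each such word at least halves $V$, so at most $m$ are stored. There are at most $2N^m$ states.

(b) Put $\theta=m/Q$. Call $x$ *split* if each of the values $0$ and $1$ is taken at $x$ by at least $\theta|V|$ members of $V$.

*Case 1: Some word is split.* Conjecture the singleton of the least split word. The presence or absence of a counterexample gives its value. Record this value.

*Case 2: No word is split.* Conjecture the majority vote $H$. If the round is an error, record one word witnessing the error. Otherwise keep the state.

Case 1 multiplies $|V|$ by at most $1-\theta$, so it occurs at most $Q\ln2$ times. An error in Case 2 multiplies $|V|$ by less than $\theta$, so it occurs at most $m/K\le Q/8$ times. Since $Q\ge8$, the two counts add up to at most $Q-1$.

Eventually the learner stays in Case 2 without errors. Then $H\subseteq L$, and a fat text also ensures $L\subseteq H$. For the query version, use a membership query in Case 1 and an equivalence query in Case 2.

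Take the history of recorded facts as the state. It can be reconstructed from its length, the list of words recorded in Case 2, and any one index still in $V$. That index supplies all the values from Case 1. Hence there are at most $(Q+1)\cdot2N^{m/K}\cdot M$ states. ∎

**Corollary 12.** *Let $Q=2^{o(n)}$. The least memory that suffices for deterministic learning of every class is:*

(a) *$(1+o(1))mn$ with at most $Q$ equivalence queries, if $Q>m$;*

(b) *$(1+o(1))mn/\log(Q/m)$ in each of the two settings of Proposition 11(b), if $Q/m\to\infty$.*

**Proof.** Proposition 11 gives the upper bounds, and Theorem 10(c) gives the lower bound in (a).

For (b), put $K=\log(Q/m)$ and take a random class of density $p=2^{-K}/K^2$. Then $k=(1+o(1))K$ and $QJ\le4Qpk=o(m)$. So Theorem 9(a) applies to learners with $(1-\varepsilon)mn/K$ bits.

With probability $1-o(1)$, each of the first $Q+1$ conjectures draws a counterexample or has fewer than $3m$ words. By (C1), a conjecture of the second kind contains the next datum with probability at most $6m/(pN)$. Thus all these rounds are errors with probability $1-o(1)$. Any such initial segment extends to a fat text.

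A query learner can be run in this model by conjecturing $\{x\}$ for a membership query and $H$ for an equivalence query. Every round answers a membership query, and every error supplies a word refuting an equivalence query. Hence some legal run has no successful query among the first $Q$. ∎

Finally, we give a hard class whose membership problem is decidable in polynomial time. Identify $X$ with the field $\mathbb F_q$, where $q=2^n$. For $d$ dividing $q-1$, let $\mathcal P_d$ consist of the languages
$$L_a=\{x:(x+a)^{(q-1)/d}=1\},\qquad a\in\mathbb F_q .$$
These are the translates of the nonzero $d$-th powers. Damgård [Dam88] proposed shifted residue symbols as a source of pseudorandomness.

**Theorem 13.** *Suppose $d$ divides $2^n-1$ and $n^8\le d=2^{o(n)}$. Put $m=n$ and $Q=\lfloor d^{1/4}\rfloor$, and let $T=2^{o(n)}$. The conclusion of Theorem 9(a) holds for $\mathcal P_d$ and every learner with at most $n^2/(10\log d)$ bits. The least memory for learning $\mathcal P_d$ in either setting of Proposition 11(b) is $\Theta(n^2/\log d)$.*

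For example, one may take $d=2^j-1$, where $j$ divides $n$ and $9\log n\le j=o(n)$.

**Proof.** Put $\mathcal C=\mathcal P_d$ and $p=1/d$. We bound the error terms of Proposition 6 directly on $\mathcal C$.

Let $\chi$ be a character of order $d$. On nonzero elements, the indicator of the $d$-th powers is $d^{-1}\sum_{e=0}^{d-1}\chi^e$. Given distinct words $x_1,\dots,x_j$, expand the product of these indicators at $x_i+a$, and sum over $a\notin\{-x_1,\dots,-x_j\}$. The trivial character product has sum $q-j$. By Lemma 4, every other product has a sum of absolute value at most $(j-1)\sqrt q+j$. Therefore
$$\big|\Pr\nolimits_{\mathcal C}[x_1,\dots,x_j\in L]-p^j\big|\le2j/\sqrt q.\tag{6}$$

Consider a record $\sigma$ with at most $n$ ones and $z\le\sqrt d-1$ zeros. Expand the probability of agreeing with $\sigma$ by inclusion and exclusion over its zeros. Put $s=\lfloor n/(2k)\rfloor$. By Bonferroni's inequalities, keeping only the terms of order below $s$ changes the result by at most the sum of the terms of order $s$.

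There are at most $(z+1)^s\le q^{1/4}$ terms of order at most $s$. By (6), each differs between $\mathcal C$ and $\pi$ by at most $4n/\sqrt q$. Under $\pi$, the terms of order $s$ add up to at most $(zp)^s\le q^{-1/4}\sqrt d$. Hence
$$\big|\Pr\nolimits_{\mathcal C}[L\text{ agrees with }\sigma]-\pi(\sigma)\big|\le q^{-1/4+o(1)}.\tag{7}$$

Apply Proposition 6 to the program from the proof of Theorem 9(a). Its budget is at most $n/10+o(n)$. Every record arising in the process is short, apart from at most one additional entry. By the calculation in (5), these records satisfy $f_\sigma\le\Lambda$ for some $\Lambda=q^{1/10+o(1)}$.

Estimate (7) applies to any compatible union of two such records. For incompatible records, $f_\sigma f_\tau=0$. Since $\Lambda^2q^{-1/4+o(1)}=q^{-1/20+o(1)}$, for large $n$ we obtain
$$\mathbb E_{\mathcal C}f_\sigma\le2,\qquad|\mathbb E_{\mathcal C}f_\sigma f_\tau-\mathbb E_\pi f_\sigma f_\tau|\le\delta^2,$$
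with $\delta$ as in Proposition 6. The first bound also applies to cores. It shows that deaths cost at most twice as much as before.

Now let $g=f_Au$ be the function of a cell. It is a linear combination of functions $f_\sigma$ with absolute coefficient total at most $2$. By (3),
$$\mathbb E_{\mathcal C}g^2\le\mathbb E_\pi g^2+4\delta^2\le\delta^2/\pi(A)+4\delta^2.$$
Moreover, $g$ vanishes unless $L$ agrees with $A$, an event of $\mathcal C$-probability at most $2\pi(A)$. The Cauchy–Schwarz inequality gives $\mathbb E_{\mathcal C}|g|\le\sqrt{10}\,\delta$. By (1), $\|P_{T'}-F_{T'}\|_{\mathcal C}=o(1)$, where $T'$ is the length of the program.

By (6), the sets $W_v$ in the proof of Theorem 9(a) have density at most $q^{-1/2+o(1)}$. The program therefore halts after $3m$ positive answers with probability at most $\Lambda q^{-1/2+o(1)}+o(1)=o(1)$. Property (C1) holds because $|L_a|=(q-1)/d$. This proves the first assertion.

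The argument of Corollary 12 turns this into the lower bound for both settings. Proposition 11(b) gives the upper bound, since $\log(Q/n)\ge(\log d)/8-1$. ∎

## 6 Conclusions

For random classes with $m=\Theta(n)$ and subexponentially many data, memory and counterexamples trade against each other linearly. Up to lower-order terms, the optimal learner tests fixed words and stores examples verbatim. The reason is that bit memory carries no more knowledge about the target than the examples that would fit into it.

Two limitations remain. First, the leading constants are proved for random classes and for the worst case. For the explicit class we have only the order of magnitude. Second, the thresholds assume $2^{o(n)}$ examples. With $2^\tau$ noiseless examples at density $1/2$, where $\tau=\Theta(n)$ and $\tau<\min(m,n)$, a learner can wait for words with a prescribed prefix and can finish by enumeration. This suggests a threshold of about $(m-\tau)(n-\tau)$ bits, which we have not proved.
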